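# The generalized Simes inequality without total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sarkar's generalized Simes inequality bounds a crossing probability of order statistics in terms of $k$-dimensional marginals. For $k\ge2$, its proofs for normal vectors have relied on total positivity. We prove it for every standard multivariate normal distribution with correlations in $[0,1/(k-1)]$, and so for all nonnegative correlations when $k=2$. The bound $1/(k-1)$ is best possible for every $k\ge3$. For arbitrary nonnegative correlations, the inequality holds under an explicit stronger spacing of the constants. With the original spacing and negative constants, it holds up to a factor of order $\log\log n$. The exact inequalities extend to multivariate $t$ distributions.

## 1. Introduction

Consider a random vector $X=(X_1,\ldots,X_n)$ with continuous marginals and order statistics $X_{1:n}\le\cdots\le X_{n:n}$. Fix $1\le k\le n$. Throughout, $J$ ranges over the $k$-element subsets of $\{1,\ldots,n\}$, $M_J=\max_{i\in J}X_i$, and $F_J$ is the cdf of $M_J$. For real constants $a_k\le\cdots\le a_n$, put

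$$Q=P\{X_{j:n}\le a_j\text{ for some }j\ge k\}=1-P\{X_{k:n}\ge a_k,\ldots,X_{n:n}\ge a_n\}.$$

Our subject is the following property of the distribution of $X$.

**Generalized Simes Inequality (of order $k$).** *We have*

$$Q\le\binom nk^{-1}\sum_JF_J(a_n)\tag{1.1}$$

*for all constants such that*

$$\binom jk^{-1}F_J(a_j)\ \text{ is nondecreasing in }j=k,\ldots,n,\text{ for every }J.\tag{1.2}$$

The case $k=1$ goes back to Simes [18], who treated independent variables. Sarkar and Chang [17] and Sarkar [13] proved it under positive dependence, the latter for distributions that are multivariate totally positive of order two (MTP$_2$). The work of Benjamini and Yekutieli [1] and Sarkar [14] shows that it holds for every normal vector with nonnegative correlations.

Less is known for $k\ge2$, where the inequality underlies tests controlling the probability of $k$ or more false rejections (the $k$-FWER). Sarkar [15, Theorem 3.1] proved it for MTP$_2$ distributions. A nonsingular normal distribution is MTP$_2$ only if its inverse covariance matrix has nonpositive off-diagonal entries [11], and Remark 3.1 of [15] explains why the proof does not reach other nonnegatively correlated normals. Sarkar [16, Theorem 2.1] then derived the inequality from the following condition.

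**Condition 1.1.** For every $J$ and every coordinatewise nondecreasing $\phi$, the function $z\mapsto E\{\phi(X_i,\,i\notin J)\mid M_J=z\}$ is nondecreasing.

For $k\ge2$, this condition is verified in [16] for exchangeable MTP$_2$ distributions, which in the normal family means a common nonnegative correlation. Later work on the Simes inequality has treated $t$ and elliptical distributions [3, 4], negative dependence [6] and two-sided normal tests [20, 21], with its focus on $k=1$. Other $k$-FWER bounds under dependence appear in [7]. To our knowledge, it has not been determined whether nonnegative normal correlations suffice for (1.1) when $k\ge2$.

We answer this question in Section 2. They suffice for $k=2$, and they do not suffice for any $k\ge3$. More precisely, the inequality holds for all standard normal vectors with correlations in $[0,\bar\rho]$ if and only if $(k-1)\bar\rho\le1$. The positive part follows from a theorem that also covers the equicorrelated normal case of [16] and allows arbitrary means and singular correlation matrices. Section 3 gives two versions of the inequality that are valid for every $k$ and all nonnegative correlations. Section 4 treats $t$ distributions.

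## 2. Generalized Simes inequality for normal distributions

Let $\Sigma=(\rho_{ij})$ be a correlation matrix, possibly singular, and let $\Sigma_J$ be its principal submatrix on $J$. For $i\in J$, let $S_i:\mathbb R^J\to\mathbb R^J$ be the affine map that replaces the $i$th coordinate of $y$ by

$$1-\sum_{j\in J\setminus\{i\}}\rho_{ij}y_j$$

and leaves the other coordinates unchanged.

**Condition 2.1.** All entries of $\Sigma$ are nonnegative, and for every $J$ there is a closed convex set $D_J\subseteq[0,\infty)^J$ such that $0\in D_J$ and $S_i(D_J)\subseteq D_J$ for all $i\in J$.

The second requirement says that the Gauss–Seidel iteration for $\Sigma_Jy=\mathbf 1$, started at $0$ and run in any order, never produces a negative coordinate. Lemma 2.3 gives simple sufficient conditions.

**Theorem 2.1.** *Let $X\sim N_n(\mu,\Sigma)$, where $\Sigma$ satisfies Condition 2.1. Then, for all $a_k\le\cdots\le a_n$,*

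$$Q\le\sum_J\max_{k\le j\le n}\binom jk^{-1}F_J(a_j).\tag{2.1}$$

*In particular, (1.2) implies (1.1).*

The proof uses two lemmas. A set $A\subseteq\mathbb R^n$ is called increasing if its indicator is coordinatewise nondecreasing. The sets

$$A_r=\{x\in\mathbb R^n:x_{j:n}>a_j\text{ for }j=r,\ldots,n\},\qquad k<r\le n,$$

are open and increasing.

The first lemma holds for any random vector. It combines the counting identity of [16] with the telescoping argument of [1, 14]. As in [2, 8], only conditioning on lower-tail events is needed. We allow general normalizing functions and error terms for use in Section 3.

**Lemma 2.1.** *Suppose that positive functions $G_J$ and numbers $\gamma_r\ge0$ satisfy*

$$\frac{P\{X\in A_r,\ M_J\le a_{r-1}\}}{G_J(a_{r-1})}\le\frac{P\{X\in A_r,\ M_J\le a_r\}}{G_J(a_r)}+\gamma_r\tag{2.2}$$

*for all $J$ and $k<r\le n$. Then*

$$Q\le\sum_J\left\{\frac{F_J(a_n)}{G_J(a_n)}+\sum_{r=k+1}^n\gamma_r\right\}\max_{k\le j\le n}\binom jk^{-1}G_J(a_j).\tag{2.3}$$

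*Proof.* Let $R$ be the largest $j\ge k$ with $X_{j:n}\le a_j$, and let $R=0$ if there is none. When $R=r\ge k$, exactly $r$ coordinates of $X$ are at most $a_r$. Hence

$$Q=\sum_J\sum_{r=k}^n\binom rk^{-1}p_{J,r},\qquad p_{J,r}=P\{M_J\le a_r,\ R=r\}.\tag{2.4}$$

Fix $J$ and put $u_r=P\{M_J\le a_r,\ R\le r\}/G_J(a_r)$. Clearly $p_{J,k}/G_J(a_k)\le u_k$. For $r>k$ we have $\{R\le r-1\}=\{X\in A_r\}$, so (2.2) gives

$$\frac{p_{J,r}}{G_J(a_r)}=u_r-\frac{P\{X\in A_r,\ M_J\le a_r\}}{G_J(a_r)}\le u_r-u_{r-1}+\gamma_r.$$

Thus $\sum_rp_{J,r}/G_J(a_r)\le u_n+\sum_r\gamma_r$, where $u_n=F_J(a_n)/G_J(a_n)$. Together with (2.4), this proves (2.3). □

The second lemma is the main step.

**Lemma 2.2.** *Under the assumptions of Theorem 2.1, $P\{X\in A\mid M_J\le a\}$ is nondecreasing in $a$, for every $J$ and every open increasing set $A$.*

We compare the two conditional distributions by coupling Markov processes. This strategy is due to Holley [10]; see Herbst and Pitt [9] for diffusions. Here the processes need not preserve the order of arbitrary initial states. We start them at a common point and show that their difference stays in a suitable cone.

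*Proof.* Write $X_l=\mu_l+\langle v_l,\xi\rangle$, where $\xi\sim N_n(0,I)$ and $\langle v_l,v_m\rangle=\rho_{lm}$. Since $\langle v_i,\sum_{j\in J}v_j\rangle\ge1$ for $i\in J$, the set of $\xi$ on which $M_J\le a$ has nonempty interior. So $F_J(a)>0$ for every $a$.

Choose a smooth function $\psi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $0\le\psi''\le1$. For $N>0$, let

$$V_a(x)=\tfrac12|x|^2+N\sum_{i\in J}\psi(\mu_i+\langle v_i,x\rangle-a),$$

and let $\pi_{a,N}$ be the distribution with density proportional to $e^{-V_a}$. By dominated convergence, $\pi_{a,N}$ tends in total variation, as $N\to\infty$, to the distribution of $\xi$ given $M_J\le a$.

Using one standard Brownian motion $B$ in $\mathbb R^n$ for all $a$, define

$$d\xi^a_t=-\nabla V_a(\xi^a_t)\,dt+\sqrt2\,dB_t,\qquad\xi_0^a=0.$$

This Langevin equation has a Lipschitz drift, a unique strong solution, and invariant distribution $\pi_{a,N}$. Because $V_a(x)-|x|^2/2$ is convex, the distance between two of its solutions driven by the same $B$ is at most $e^{-t}$ times their initial distance. Comparison with a stationary solution shows that $\xi_t^a$ converges in distribution to $\pi_{a,N}$.

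Now fix $a<b$ and put $\delta=b-a$. For $i\in J$, write $w_i^a(t)=\mu_i+\langle v_i,\xi_t^a\rangle-a$, and similarly $w_i^b(t)$. Subtracting the equations for $a$ and $b$ cancels the noise and gives

$$\xi_t^b-\xi_t^a=\delta\sum_{i\in J}y_i(t)v_i,\tag{2.5}$$

where we define

$$y_i(t)=\frac N\delta\int_0^te^{-(t-s)}\{\psi'(w_i^a(s))-\psi'(w_i^b(s))\}\,ds.$$

By (2.5), $w_i^a-w_i^b=\delta(1-\sum_{j\in J}\rho_{ij}y_j)$. Therefore

$$y_i'=-y_i+h_i\Big(1-\sum_{j\in J}\rho_{ij}y_j\Big),\qquad h_i=N\int_0^1\psi''\big(\theta w_i^a+(1-\theta)w_i^b\big)\,d\theta.$$

In vector form, this reads $y'=-y+\sum_{i\in J}h_i(S_iy-y)$, with $y(0)=0$.

Fix a sample path, and regard the $h_i$ as given continuous functions with values in $[0,N]$. With $h=1+\sum_{i\in J}h_i$, the function $y$ is the unique continuous solution of

$$y(t)=\sum_{i\in J}\int_0^th_i(s)\exp\Big\{-\int_s^th(u)\,du\Big\}\,S_i(y(s))\,ds.\tag{2.6}$$

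The weights in (2.6) are nonnegative and have total mass at most $1$. The set $D_J$ is closed and convex, contains $0$, and is preserved by each $S_i$. Hence the right side of (2.6) maps continuous $D_J$-valued functions to continuous $D_J$-valued functions. Equation (2.6) is an affine Volterra equation with bounded kernel, so its Picard iterates starting from $0$ converge to $y$. It follows that $y(t)\in D_J$ for every $t$.

In particular, $y(t)\ge0$. For every $l=1,\ldots,n$, (2.5) now gives

$$\langle v_l,\xi_t^b-\xi_t^a\rangle=\delta\sum_{i\in J}\rho_{li}y_i(t)\ge0.$$

Letting first $t\to\infty$ and then $N\to\infty$, we obtain

$$E\{\phi(X)\mid M_J\le a\}\le E\{\phi(X)\mid M_J\le b\}$$

for every bounded continuous nondecreasing $\phi$. The functions $\min\{1,m\operatorname{dist}(x,A^c)\}$ are of this kind and increase to the indicator of $A$ as $m\to\infty$. The lemma follows. □

*Proof of Theorem 2.1.* Lemma 2.2 gives (2.2) with $G_J=F_J$ and $\gamma_r=0$, and (2.3) is then (2.1). Under (1.2), each maximum is attained at $j=n$. □

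**Remark 2.1.** Condition 2.1 involves only $\Sigma$, so Theorem 2.1 also applies to $-X$. The upper-tail version, in which minima replace maxima, therefore needs no separate dependence condition.

We next identify matrices that satisfy Condition 2.1.

**Lemma 2.3.** *Let $\Sigma$ have nonnegative entries. Condition 2.1 holds if every $\Sigma_J$ is, after reordering, block diagonal with one or more blocks, each having one of the following properties:*

*(i) the off-diagonal entries in each row have sum at most $1$;*

*(ii) all off-diagonal entries are equal.*

*Proof.* We take $D_J$ to be a product over the blocks, so it suffices to treat one block. In case (i), the unit cube is preserved by each $S_i$.

In case (ii), let $\rho$ be the common entry and use the set $\{y\ge0:\rho\sum_jy_j\le1\}$. For $y$ in this set, $s=\rho\sum_{j\ne i}y_j$ lies in $[0,1]$. The new $i$th coordinate is $1-s\ge0$, and the new value of $\rho\sum_jy_j$ is $s+\rho(1-s)\le1$. □

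For example, a tridiagonal correlation matrix with adjacent correlations in $(0,1/2]$ satisfies (i) for every $k$. The corresponding distribution is not MTP$_2$ when $n\ge3$, since $X_1$ and $X_3$ are negatively correlated given $X_2$.

We can now determine the exact range of correlations over which the inequality always holds.

**Theorem 2.2.** *Let $k\ge2$ and $0\le\bar\rho\le1$. The generalized Simes inequality of order $k$ holds for all $n\ge k$ and all distributions $N_n(0,\Sigma)$ with $0\le\rho_{ij}\le\bar\rho$ for $i\ne j$ if and only if*

$$(k-1)\bar\rho\le1.$$

*If $(k-1)\bar\rho>1$, there is a nonsingular counterexample with $n=k+1$.*

*Proof.* Sufficiency follows from Lemma 2.3(i) and Theorem 2.1.

Suppose that $(k-1)\bar\rho>1$. Then $k\ge3$, so we can choose $\rho$ with

$$\frac1{k-1}<\rho<\min\{\bar\rho,k^{-1/2}\}.$$

Let $X_1,\ldots,X_k,\eta$ be independent standard normal variables, and put

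$$X_{k+1}=\rho(X_1+\cdots+X_k)+\sqrt{1-k\rho^2}\,\eta.$$

All correlations between distinct coordinates are $0$ or $\rho$. Let $\Phi$ be the standard normal cdf, and write

$$q(t)=\Phi(-t),\qquad\beta=(k-1)\rho-1>0,\qquad\sigma^2=1-(k-1)\rho^2.$$

Define

$$\varepsilon(t)=P\{X_{k+1}>-t\mid X_1,\ldots,X_{k-1}\le-t\},$$

$$\varepsilon_0(t)=P\{X_{k+1}>-t\mid X_1,\ldots,X_k\le-t\}.$$

We first find the behavior of these functions as $t\to\infty$. Let $U_1,\ldots,U_{k-1}$ be independent, each distributed as $-t-X_1$ given $X_1\le-t$. Then

$$\varepsilon(t)=E\,q\Big(\frac{\beta t+\rho\sum_iU_i}{\sigma}\Big).$$

By Mills' ratio, the density of $tU_i$ tends pointwise, and hence in $L^1$, to $e^{-u}$ on $u>0$. Also, for $u\ge0$, the ratio $q\{(\beta t+\rho u/t)/\sigma\}/q(\beta t/\sigma)$ is at most $1$ and tends to $e^{-\beta\rho u/\sigma^2}$. Consequently,

$$\varepsilon(t)\sim(1+\beta\rho/\sigma^2)^{-(k-1)}\,q(\beta t/\sigma).\tag{2.7}$$

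Since $k\rho-1=\beta+\rho$ and $1-k\rho^2<\sigma^2$, we also have

$$\varepsilon_0(t)\le q\{(\beta+\rho)t/\sigma\}=o(\varepsilon(t)).\tag{2.8}$$

Next we choose the constants. Let $J_l=\{1,\ldots,k+1\}\setminus\{l\}$. Then $F_{J_{k+1}}(-t)=q(t)^k$, while for $l\le k$,

$$F_{J_l}(-t)=f(t):=q(t)^{k-1}\{1-\varepsilon(t)\}.$$

Given $c>0$, choose $d>c$ with $f(d)=f(c)/(k+1)$, and set $a_k=-d$ and $a_{k+1}=-c$. Thus

$$\Big\{\frac{q(d)}{q(c)}\Big\}^{k-1}=\frac1{k+1}\cdot\frac{1-\varepsilon(c)}{1-\varepsilon(d)}.\tag{2.9}$$

As $c\to\infty$, it follows that $q(d)/q(c)\to\omega:=(k+1)^{-1/(k-1)}$. Since $\omega^k<1/(k+1)$, condition (1.2) holds for $J_{k+1}$ when $c$ is large. It holds with equality for the other subsets.

Mills' ratio is decreasing, so $q(d)/q(c)\le e^{-(d^2-c^2)/2}$. Hence $d^2-c^2$ stays bounded, $d/c\to1$, and $e^{-(d^2-c^2)/2}\to\omega$. By (2.7),

$$\varepsilon(d)/\varepsilon(c)\to\omega^{\beta^2/\sigma^2}<1.\tag{2.10}$$

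Finally, the event defining $Q$ contains the disjoint events

$$\{X_{k+1:k+1}\le-c\}\qquad\text{and}\qquad\{M_{J_l}\le-d,\ X_l>-c\},\quad l=1,\ldots,k.$$

The first has probability $q(c)^k\{1-\varepsilon_0(c)\}$. Each of the others has probability at least $f(d)-q(d)^{k-1}q(c)$. The right side of (1.1) equals $kf(d)+q(c)^k/(k+1)$. Using (2.9), we get

$$Q-\frac1{k+1}\sum_JF_J(a_{k+1})\ge q(c)^k\left[\frac k{k+1}\cdot\frac{\varepsilon(c)-\varepsilon(d)}{1-\varepsilon(d)}-\varepsilon_0(c)\right].$$

By (2.8) and (2.10), this is positive for all large $c$. □

Theorem 2.1 extends the validity of the two procedures of [15]. Consider testing $H_i:\mu_i=0$ against $\mu_i<0$ at a level $\alpha\in(0,1)$. Let $G$ be a continuous, strictly increasing cdf with $G\ge F_J$ for all $J$, where the $F_J$ are computed at $\mu=0$.

By Slepian's inequality [19], increasing the correlations increases $F_J$. One may therefore take $G$ to be the cdf of the maximum of $k$ standard normal variables with common correlation $\max_{i\ne j}\rho_{ij}$. This gives the equicorrelated critical values of [15].

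**Corollary 2.1.** *Let $X\sim N_n(\mu,\Sigma)$, and assume Condition 2.1. For $k=2$, this requires only nonnegative correlations.*

*(a) If $\mu=0$ and $G(a_j)=\alpha\binom jk/\binom nk$ for $j\ge k$, then $Q\le\alpha$.*

*(b) Define $b_k\le\cdots\le b_n$ by $G(b_j)=\alpha/\binom{n+k-j}k$. The stepup procedure with critical values $b_{\max(j,k)}$, $j=1,\ldots,n$, has $k$-FWER at most $\alpha$, for every $\mu$.*

*Proof.* Part (a) is immediate from (2.1).

For (b), we use the usual reduction to the true null hypotheses. We may assume that their number $m$ is at least $k$. If $r$ hypotheses are rejected and $j\ge k$ of them are true, then $r\le n-m+j$. The $j$th smallest null statistic is therefore at most $b_{n-m+j}$. For $0\le i<k\le j\le m$, we have $(j-i)(m+k-j-i)\ge(k-i)(m-i)$. Taking products over $i$ gives

$$G(b_{n-m+j})=\alpha\Big/\binom{m+k-j}k\le\alpha\binom jk\Big/\binom mk.$$

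Now apply (2.1) to the null statistics, whose correlation matrix inherits Condition 2.1. □

**Remark 2.2.** One can also use each $F_J$ separately. When $\mu=0$, the variables $P_J=F_J(M_J)$ are uniform and are continuous nondecreasing functions of $X$. Under Condition 2.1, Lemma 2.2 shows that the vector $(P_J)$ satisfies the order-one case of (2.2), with normalizing function $u\mapsto u$ and no error terms. So the ordinary Simes test applied to these $\binom nk$ values has level at most $\alpha$. It rejects whenever the test in Corollary 2.1(a) does.

## 3. Generalized Simes inequalities for arbitrary nonnegative correlations

By Theorem 2.2, a result for all $k$ and all nonnegative correlations must either strengthen (1.2) or weaken (1.1). We give one result of each kind. With vector inequalities read coordinatewise, define

$$\kappa_J=\max\Big\{\sum_{i\in J}y_i:\ y\ge0,\ \Sigma_Jy\le\mathbf 1\Big\}.$$

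For nonnegative correlations, $1\le\kappa_J\le k$.

**Theorem 3.1.** *Let $X\sim N_n(0,\Sigma)$, where $\Sigma$ is any correlation matrix with nonnegative entries.*

*(i) Inequality (1.1) holds if $\binom jk^{-1}\Phi(a_j)^{\kappa_J}$ is nondecreasing in $j=k,\ldots,n$ for every $J$.*

*(ii) For all $a_k\le\cdots\le a_n<0$,*

$$Q\le\left[1+\frac k2\log\left\{1+\frac2{a_n^2}\log\binom nk\right\}\right]\sum_J\max_{k\le j\le n}\binom jk^{-1}F_J(a_j).\tag{3.1}$$

**Remark 3.1.** If all correlations lie in $[0,\bar\rho]$, a constant vector $y$ shows that $\kappa_J\ge\kappa:=k/\{1+(k-1)\bar\rho\}$. Part (i) therefore applies, for any $a_n$, to the constants defined by

$$\Phi(a_j)=\Phi(a_n)\Big\{\binom jk\Big/\binom nk\Big\}^{1/\kappa}.$$

At $\bar\rho=0$, these are the constants that give equality in (1.1) under independence [15]. The factor in (3.1) is $O(\log\log n)$ for fixed $k$ and $a_n$. It tends to $1$ as $a_n\to-\infty$ with $k$ and $n$ fixed.

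Each part of the theorem uses a substitute for Lemma 2.2. In the next two lemmas, $X$ is as in Theorem 3.1 and $A$ is an open increasing set.

**Lemma 3.1.** *The ratio $P\{X\in A,\ M_J\le a\}/\Phi(a)^{\kappa_J}$ is nondecreasing in $a$.*

For $A=\mathbb R^n$, this implies $F_J\le\Phi^{\kappa_J}$. That consequence also follows from the Gaussian Hölder inequality of Chen, Dafnis and Paouris [5], but we need the monotonicity.

*Proof.* For $t\in\mathbb R^J$, put $H(t)=P\{X\in A,\ X_j\le t_j\text{ for }j\in J\}$. Let $c_i$ be the $i$th column of $\Sigma_J$. We claim that

$$s\mapsto H(t+sc_i)/\Phi(t_i+s)\quad\text{is nondecreasing}.\tag{3.2}$$

Write $X_l=\rho_{li}X_i+W_l$, where $W$ is independent of $X_i$, and condition on $W$. The constraints $X_j\le t_j+s\rho_{ji}$, $j\in J$, reduce to $X_i\le\tau+s$, where $\tau\in[-\infty,t_i]$ does not depend on $s$. If $\tau=-\infty$, the contribution to (3.2) is zero. Otherwise, it is

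$$P\{X\in A\mid X_i\le\tau+s,\ W\}\,\frac{\Phi(\tau+s)}{\Phi(t_i+s)}.$$

The first factor is nondecreasing in $s$ because, given $W$, the indicator of $\{X\in A\}$ is nondecreasing in $X_i$. The second is nondecreasing because $\lambda=\Phi'/\Phi$ is decreasing and $\tau\le t_i$. Averaging over $W$ proves (3.2).

Let $y$ attain $\kappa_J$, and let $\delta>0$. Starting from $t=a\mathbf 1$, apply (3.2) once for each $i\in J$, with increment $s=\delta y_i$. The threshold vectors increase to $a\mathbf 1+\delta\Sigma_Jy\le(a+\delta)\mathbf 1$. Thus the step for $i$ multiplies $H$ by at least $\exp\{\delta y_i\lambda(a+\delta)\}$. Since $H$ is nondecreasing,

$$H((a+\delta)\mathbf 1)\ge H(a\mathbf 1)\exp\{\kappa_J\delta\lambda(a+\delta)\}.$$

Iterating over a partition of $[a,b]$ and letting its mesh tend to zero gives $H(b\mathbf 1)\ge H(a\mathbf 1)\{\Phi(b)/\Phi(a)\}^{\kappa_J}$. □

**Lemma 3.2.** *For $a\le b<0$,*

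$$P\{X\in A\mid M_J\le a\}\le P\{X\in A\mid M_J\le b\}+k\log(a/b).$$

*Proof.* Write $X_l=-\langle v_l,\xi\rangle$, where $\xi\sim N_n(0,I)$ and $\langle v_l,v_m\rangle=\rho_{lm}$. Let $L$ be the span of $\{v_i:i\in J\}$, and let $\xi_L$ be the projection of $\xi$ on $L$. The polyhedron

$$K=\{x\in L:\langle v_i,x\rangle\ge1\text{ for }i\in J\}$$

contains $\sum_{i\in J}v_i$. Let $x_*$ be its point of least norm.

By the Karush–Kuhn–Tucker conditions, $x_*$ is a nonnegative combination of the $v_i$, $i\in J$. Hence $\langle v_l,x_*\rangle\ge0$ for all $l=1,\ldots,n$. Moreover, $K_0=K-x_*$ is convex, contains $0$, and satisfies $\langle x_*,z\rangle\ge0$ for $z\in K_0$. It follows that

$$g_{s,t}(z)=\exp\{-s\langle x_*,z\rangle-|z|^2/2\}\,I(z\in tK_0),\qquad z\in L,$$

is nonincreasing in $s>0$ and nondecreasing in $t>0$.

Now take $s=-b$, $t=-a$ and $\theta=s/t\le1$. The event $\{M_J\le-t\}$ is $\{\xi_L\in tK\}$. Given this event, $\xi_L-tx_*$ has density proportional to $g_{t,t}$. Likewise, given $M_J\le-s$, the vector $\xi_L-sx_*$ has density proportional to $g_{s,s}$.

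Both $g_{s,s}$ and $g_{t,t}$ lie between $g_{t,s}$ and $g_{s,t}$. So both normalized densities are at least $g_{t,s}/\int_Lg_{s,t}$. Since $g_{t,s}(\theta z)\ge g_{s,t}(z)$, this common lower bound has integral at least $\theta^{\dim L}\ge\theta^k$.

We can therefore couple the two recentered vectors so that they agree with probability at least $\theta^k$. Use the same independent component $\xi-\xi_L$ in both models. On the event of agreement, the value of $X_l$ in the model for $b$ exceeds its value in the model for $a$ by $(t-s)\langle v_l,x_*\rangle\ge0$. Hence

$$P\{X\in A\mid M_J\le a\}-P\{X\in A\mid M_J\le b\}\le1-\theta^k\le k\log(1/\theta).\qquad\square$$

*Proof of Theorem 3.1.* By Lemma 3.1, we may apply Lemma 2.1 with $G_J=\Phi^{\kappa_J}$ and $\gamma_r=0$. Under the assumption in (i), each maximum in (2.3) is attained at $j=n$. The factors $G_J(a_n)$ cancel, leaving (1.1).

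For (ii), put $a_*=-\{a_n^2+2\log\binom nk\}^{1/2}$. Lemma 3.1 with $A=\mathbb R^n$, the bound $\kappa_J\ge1$ and the monotonicity of Mills' ratio give

$$\frac{F_J(a_*)}{F_J(a_n)}\le\frac{\Phi(a_*)}{\Phi(a_n)}\le e^{-(a_*^2-a_n^2)/2}=\binom nk^{-1}.$$

Thus replacing each $a_j$ by $\max(a_j,a_*)$ leaves the right side of (3.1) unchanged and does not decrease $Q$. We may therefore assume that $a_k\ge a_*$.

By Lemma 3.2, Lemma 2.1 applies with $G_J=F_J$ and $\gamma_r=k\log(a_{r-1}/a_r)$. The sum of these errors is at most $k\log(a_*/a_n)$, which proves (3.1). □

## 4. Generalized Simes inequalities for $t$ distributions

The two exact inequalities survive division by an independent scale estimate. For $k=1$, part (i) of the next theorem recovers Theorem 3.1(i) of [16], and it has the same sign restriction on the constants.

**Theorem 4.1.** *Let $T=X/Z$, where $X\sim N_n(0,\Sigma)$ has unit variances and nonnegative correlations, and $Z\sim\chi_\nu/\sqrt\nu$ is independent of $X$. Let $a_k\le\cdots\le a_n\le0$.*

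*(i) Under Condition 2.1, inequality (2.1) holds for $T$. In particular, it holds whenever $k=2$, or $(k-1)\rho_{ij}\le1$ for all $i\ne j$.*

*(ii) Without Condition 2.1, inequality (1.1) holds for $T$ if $\binom jk^{-1}E\{\Phi(a_jZ)^{\kappa_J}\}$ is nondecreasing in $j=k,\ldots,n$ for every $J$.*

*In both statements, $Q$ and the $F_J$ are computed from $T$.*

*Proof.* Fix $J$ and $k<r\le n$, and continue to write $M_J=\max_{i\in J}X_i$. Put $g(s)=P\{M_J\le s\}$ in case (i) and $g(s)=\Phi(s)^{\kappa_J}$ in case (ii). In either case, $g$ is positive, bounded, continuous, nondecreasing and log-concave. In case (i), log-concavity follows from Prékopa's theorem that marginals of log-concave functions are log-concave [12], since $M_J$ is a convex function of a standard normal vector.

Define

$$G_J(a)=E\,g(aZ),\qquad w(s,z)=\frac{P\{X\in zA_r,\ M_J\le s\}}{g(s)}.$$

By Lemma 2.2 in case (i) and Lemma 3.1 in case (ii), $w$ is nondecreasing in $s$. It is also nondecreasing in $z>0$, because the $a_j$ are nonpositive and so $zA_r$ grows with $z$.

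Let $p(z)\propto z^{\nu-1}e^{-\nu z^2/2}$ be the density of $Z$, and let $Z_a$ have density $p(z)g(az)/G_J(a)$. Then

$$\frac{P\{T\in A_r,\ \max_{i\in J}T_i\le a\}}{G_J(a)}=E\,w(aZ_a,Z_a).\tag{4.1}$$

Take $a<b<0$, and let $\ell$ be the right derivative of $\log g$, which is nonnegative and nonincreasing. For almost every $z>0$,

$$\frac d{dz}\log\frac{g(bz)}{g(az)}=|a|\ell(az)-|b|\ell(bz)\ge0.$$

So $Z_a$ is stochastically smaller than $Z_b$.

On the other hand, $|a|Z_a$ has density proportional to $p(u/|a|)g(-u)$. The ratio of this density to that of $|b|Z_b$ is proportional to $\exp\{\nu u^2(b^{-2}-a^{-2})/2\}$, which increases in $u>0$. So $|a|Z_a$ is stochastically larger than $|b|Z_b$.

Construct $Z_a$ and $Z_b$ by applying their quantile functions to the same uniform variable. Quantiles scale with positive constants, so both comparisons hold at once:

$$Z_a\le Z_b\qquad\text{and}\qquad aZ_a\le bZ_b.$$

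Thus (4.1) is nondecreasing in $a<0$ and, by continuity of its left side, in $a\le0$. Lemma 2.1 now applies to $T$ with these $G_J$ and $\gamma_r=0$. In case (i), $G_J$ is the cdf of $\max_{i\in J}T_i$, and we obtain (2.1). In case (ii), the maxima in (2.3) are attained at $j=n$, and we obtain (1.1). □

**Remark 4.1.** For $k\ge3$, the bound $1/(k-1)$ cannot be raised uniformly in $\nu$. In the example of Theorem 2.2, increase $d$ slightly, so that all inequalities in (1.2) are strict while (1.1) still fails. These strict inequalities persist for $T$ when $\nu$ is large.

## 5. Concluding remarks

For normal vectors with unit variances, the generalized Simes inequality of order two needs only nonnegative correlations, as the original inequality does. From order three on, nonnegativity is not enough, and $1/(k-1)$ is the largest uniform bound on the correlations that guarantees the inequality.

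Some questions remain. We have not shown that Condition 2.1 is necessary for an individual matrix, and Theorem 2.1 complements the MTP$_2$ theorem of [15]. The excess that we prove in the counterexample is small, and we do not know whether the factor in (3.1) can be replaced by a constant depending only on $k$. Finally, our results concern one-sided statistics. For absolute values of normal variables with arbitrary correlations, see Wei [20] and Zhang [21] for recent results in the case $k=1$.
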